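# A SHORT PROOF OF THE POINTWISE CONSISTENCY OF WEIGHTED HALFSPACE DEPTH

Claude

*Autonomous unpublished manuscript*

Hlubinka, Kotík and Vencálek proved that, for a regular weight function, the sample weighted halfspace depth converges almost surely at each point of an explicit set $\mathcal H_1\cup\mathcal H_2$. We derive their theorem in full from the ordinary strong law of large numbers. After the denominator of the depth is cleared, only the signs of finitely many sums have to be checked, and no uniform law of large numbers is needed.

## 1. INTRODUCTION

A depth function orders the points of $\mathbb R^p$ from the centre of a distribution outwards. The best known one is the *halfspace depth* of Tukey [7], whose central regions are always convex. To obtain regions which follow the shape of the distribution more closely, Hlubinka, Kotík and Vencálek [4] introduced the *weighted halfspace depth*. It is the infimum of the ratios of weighted probabilities of two opposite halfspaces.

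The main result of [4] is Theorem 5.3, the strong pointwise consistency of the sample depth for regular weights on a set $\mathcal H_1\cup\mathcal H_2$. Its proof constructs $L_1$-brackets for the rotated weights and invokes a uniform law of large numbers [8, Lemma 3.1]. On $\mathcal H_1$ the uniform convergence is transferred to logarithms, then to ratios and finally to infima. The set $\mathcal H_2$ has its own estimate. Consistency uniformly in the point was later studied by Kotík and Hlubinka [5] and is not considered here.

Our proof does not approximate the numerator and the denominator uniformly. To see that the sample depth is at most $t$, one suitable orientation of the weight is enough. To see that it is at least $t$, we only need "numerator minus $t$ times denominator" to be positive, and by compactness this follows from the positivity of finitely many sums.

The tools are classical. Replacing a ratio by such a difference is the device of Dinkelbach [2] in fractional programming. The covering argument with one-sided envelopes is due to Wald [9], see also [3, Chapter 16]. A similar separate treatment of the two bounds is usual in laws of large numbers for semicontinuous functions, see e.g. [6]. As in [4], the envelopes are measurable by the projection theorem. Our contribution is to combine these tools into a shorter proof, which uses no result of [4].

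Section 2 recalls the depth, Section 3 contains the theorem and its proof, and Section 4 gives two examples.

## 2. WEIGHTED HALFSPACE DEPTH

Let $\boldsymbol X,\boldsymbol X_1,\boldsymbol X_2,\dots$ be independent random vectors in $\mathbb R^p$ with distribution $\mathrm P$. The underlying probability space is taken to be complete. We write $\mathrm P_n$ for the empirical measure of $\boldsymbol X_1,\dots,\boldsymbol X_n$ and $\mathbb O_p$ for the compact group of orthogonal $p\times p$ matrices. Put $\boldsymbol e=(0,\dots,0,1)^T$ and $\mathbf I_-=\operatorname{diag}(1,\dots,1,-1)$.

A *weight function* is a bounded measurable function $w_+:\mathbb R^p\to[0,\infty)$ vanishing on $\{y_p<0\}$. As in [4], measurable means Borel measurable. The *counterweight* is $w_-(\boldsymbol y)=w_+(\mathbf I_-\boldsymbol y)$.

**Definition 2.1. (Depth function)** For a point $\boldsymbol x\in\mathbb R^p$ write $\boldsymbol Y=\boldsymbol X-\boldsymbol x$ and $\boldsymbol Y_i=\boldsymbol X_i-\boldsymbol x$. For $\mathbf A\in\mathbb O_p$ let

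$$
R(\mathbf A)=\frac{\mathrm E\,w_+(\mathbf A\boldsymbol Y)}{\mathrm E\,w_-(\mathbf A\boldsymbol Y)},
\qquad
R_n(\mathbf A)=\frac{\sum_{i=1}^n w_+(\mathbf A\boldsymbol Y_i)}{\sum_{i=1}^n w_-(\mathbf A\boldsymbol Y_i)},
$$

where $0/0=1$ and $c/0=+\infty$ for $c>0$. The *depth* and the *sample depth* of $\boldsymbol x$ are

$$
\mathrm D_{\mathrm P}(\boldsymbol x)=\inf_{\mathbf A\in\mathbb O_p}R(\mathbf A),
\qquad
\mathrm D_{\mathrm P_n}(\boldsymbol x)=\inf_{\mathbf A\in\mathbb O_p}R_n(\mathbf A).
$$

## 3. CONSISTENCY OF THE DEPTH FUNCTION

We first recall the assumptions of [4]. Let $\mathbb A_\varphi$ be the set of rotations which turn no vector by an angle greater than $\varphi$. For each unit vector $\boldsymbol s$ fix a matrix $\mathbf N_{\boldsymbol s}\in\mathbb O_p$ with $\mathbf N_{\boldsymbol s}\boldsymbol s=\boldsymbol e$. In [4] these matrices are rotations, but any choice will do.

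**Definition 3.1. (Regularity)** The weight function $w_+$ is *regular at* $\boldsymbol x$ if

(A) $w_+(\boldsymbol y)$ depends only on $y_1^2+\dots+y_{p-1}^2$ and $y_p$;

(B) $w_+$ is bounded and measurable;

(C) for each unit vector $\boldsymbol s$, almost surely,

$$
\lim_{\varphi\to0+}\ \inf_{\mathbf M\in\mathbb A_\varphi}w_+(\mathbf M\mathbf N_{\boldsymbol s}\boldsymbol Y)
=\lim_{\varphi\to0+}\ \sup_{\mathbf M\in\mathbb A_\varphi}w_+(\mathbf M\mathbf N_{\boldsymbol s}\boldsymbol Y)
=w_+(\mathbf N_{\boldsymbol s}\boldsymbol Y).
$$

The theorem concerns the points of the sets

$$
\begin{aligned}
\mathcal H_1&=\Big\{\boldsymbol x:\ \inf_{\mathbf A\in\mathbb O_p}\mathrm E\,w_+\big(\mathbf A(\boldsymbol X-\boldsymbol x)\big)>0\Big\},\\
\mathcal H_2&=\Big\{\boldsymbol x:\ \exists\delta>0\ \forall\varepsilon>0\ \exists\mathbf A\in\mathbb O_p:\ \mathrm E\,w_+\big(\mathbf A(\boldsymbol X-\boldsymbol x)\big)<\varepsilon,\ \ \mathrm E\,w_-\big(\mathbf A(\boldsymbol X-\boldsymbol x)\big)>\delta\Big\}.
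\end{aligned}
$$

For measurability we use the standard *projection theorem* [1, Proposition 8.4.4]: the projection to $\mathbb R^p$ of a Borel subset of $\mathbb R^q\times\mathbb R^p$ is universally measurable, that is, measurable for the completion of every Borel probability measure.

**Theorem 3.2.** Let $\boldsymbol x\in\mathcal H_1\cup\mathcal H_2$ and let $w_+$ be regular at $\boldsymbol x$. Then

$$
\mathrm D_{\mathrm P_n}(\boldsymbol x)\longrightarrow\mathrm D_{\mathrm P}(\boldsymbol x)\quad\text{almost surely.}
$$

This contains [4, Theorem 5.3], where $\mathrm P$ is also assumed to be absolutely continuous and $w_+$ to be regular at every point.

P r o o f. *Upper bound.* For a fixed $\mathbf A$ the strong law of large numbers gives $R_n(\mathbf A)\to R(\mathbf A)$ a.s. in $[0,+\infty]$. This includes the case of vanishing expectations, because a nonnegative variable with mean zero is zero a.s. Since $\mathrm D_{\mathrm P_n}(\boldsymbol x)\le R_n(\mathbf A)$, letting $\mathbf A$ run through a minimising sequence for $R$ gives

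$$
\limsup_{n\to\infty}\mathrm D_{\mathrm P_n}(\boldsymbol x)\le\mathrm D_{\mathrm P}(\boldsymbol x)\quad\text{a.s.}\tag{1}
$$

This proves the theorem whenever $\mathrm D_{\mathrm P}(\boldsymbol x)=0$. In particular it does so on $\mathcal H_2$, where $\mathrm D_{\mathrm P}(\boldsymbol x)\le\varepsilon/\delta$ for all $\varepsilon>0$.

*Lower bound.* Let $\boldsymbol x\in\mathcal H_1$ and $0<t<\mathrm D_{\mathrm P}(\boldsymbol x)$, and put

$$
f=w_+-t\,w_-.
$$

For every $\mathbf A\in\mathbb O_p$ we have $\mathrm E\,w_-(\mathbf A\boldsymbol Y)=\mathrm E\,w_+(\mathbf I_-\mathbf A\boldsymbol Y)>0$, and therefore

$$
\mathrm E f(\mathbf A\boldsymbol Y)=\big(R(\mathbf A)-t\big)\,\mathrm E\,w_-(\mathbf A\boldsymbol Y)>0.\tag{2}
$$

For a nonempty open set $U\subset\mathbb O_p$ let $f_U(\boldsymbol y)=\inf_{\mathbf B\in U}f(\mathbf B\boldsymbol y)$. This bounded function is universally measurable, since $\{f_U<c\}$ is the projection of the Borel set $\{(\mathbf B,\boldsymbol y)\in U\times\mathbb R^p: f(\mathbf B\boldsymbol y)<c\}$.

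After a change of coordinates, (A) and (C) show that $\mathbf B\mapsto f(\mathbf B\boldsymbol Y)$ is a.s. continuous at any given $\mathbf A$ (Lemma 3.3 below). Thus $f_U(\boldsymbol Y)\to f(\mathbf A\boldsymbol Y)$ a.s. as $U$ runs through the open balls with centre $\mathbf A$ and radius $1/k$, $k\to\infty$. By (2) and bounded convergence, every $\mathbf A$ has an open neighbourhood $U$ with $\mathrm E f_U(\boldsymbol Y)>0$.

Finitely many of these neighbourhoods, say $U_1,\dots,U_m$, cover $\mathbb O_p$. Apply the strong law to $f_{U_1},\dots,f_{U_m}$. Almost surely, for all large $n$,

$$
\inf_{\mathbf B\in\mathbb O_p}\sum_{i=1}^n f(\mathbf B\boldsymbol Y_i)\ \ge\ \min_{1\le j\le m}\sum_{i=1}^n f_{U_j}(\boldsymbol Y_i)\ >\ 0.
$$

For such $n$ we have $\sum_i w_+(\mathbf B\boldsymbol Y_i)>t\sum_i w_-(\mathbf B\boldsymbol Y_i)$ for all $\mathbf B$, so $\mathrm D_{\mathrm P_n}(\boldsymbol x)\ge t$. Letting $t\uparrow\mathrm D_{\mathrm P}(\boldsymbol x)$ along a sequence gives $\liminf_n\mathrm D_{\mathrm P_n}(\boldsymbol x)\ge\mathrm D_{\mathrm P}(\boldsymbol x)$ a.s. Together with (1) this proves the theorem. $\square$

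It remains to write out the change of coordinates.

**Lemma 3.3.** Assume (A) and (C), and fix $\mathbf A\in\mathbb O_p$. Almost surely, $w_\pm(\mathbf B\boldsymbol Y)\to w_\pm(\mathbf A\boldsymbol Y)$ as $\mathbf B\to\mathbf A$ in $\mathbb O_p$.

P r o o f. Put $\boldsymbol s=\mathbf A^T\boldsymbol e$ and $\mathbf Q=\mathbf N_{\boldsymbol s}\mathbf A^T$. The orthogonal matrix $\mathbf Q$ fixes $\boldsymbol e$, so $w_+(\mathbf Q\boldsymbol y)=w_+(\boldsymbol y)$ for all $\boldsymbol y$ by (A). As $\mathbf B\to\mathbf A$, the orthogonal matrix $\mathbf M=\mathbf Q\mathbf B\mathbf N_{\boldsymbol s}^T$ tends to the identity. Hence it eventually lies in $\mathbb A_\varphi$ for any given $\varphi>0$. On the almost sure event in (C) we get

$$
w_+(\mathbf B\boldsymbol Y)=w_+(\mathbf M\mathbf N_{\boldsymbol s}\boldsymbol Y)\longrightarrow w_+(\mathbf N_{\boldsymbol s}\boldsymbol Y)=w_+(\mathbf Q\mathbf A\boldsymbol Y)=w_+(\mathbf A\boldsymbol Y).
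$$

The claim for $w_-$ is the claim for $w_+$ at the matrix $\mathbf I_-\mathbf A$. $\square$

**Remark 3.4.** The proof of (1) uses neither (A) nor (C), and it places no condition on $\boldsymbol x$. The sample depth is therefore strongly consistent at every point of depth zero, for every weight function and every distribution.

## 4. EXAMPLES

The proof above is complete without this section. The first example concerns its assumptions, and the second shows that Remark 3.4 reaches points outside $\mathcal H_1\cup\mathcal H_2$.

**Example 4.1.** Let $\mathrm P$ be absolutely continuous, and let the weight function $w_+$ satisfy (A) and be continuous Lebesgue almost everywhere. Then $\mathbf N_{\boldsymbol s}\boldsymbol Y$ is a.s. a continuity point of $w_+$. Since $\|\mathbf M\boldsymbol z-\boldsymbol z\|\le\varphi\|\boldsymbol z\|$ for $\mathbf M\in\mathbb A_\varphi$, condition (C) holds at every $\boldsymbol x$. This covers the cylinder and cone weights of [4].

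**Example 4.2.** Let $p=2$ and let $w_+$ be the indicator of the cone with vertex $\mathbf 0$, axis $\boldsymbol e$ and half-angle $\pi/8$. Let $\theta$ denote the polar angle. Suppose that, inside the unit disc, $\mathrm P$ has Lebesgue density $c\theta$ for $0<\theta<\pi/2$ and $c$ for $\pi<\theta<3\pi/2$, and that the density vanishes elsewhere. Here $c$ is the normalising constant.

For $0<\varepsilon<\pi/4$ the cone $\{\varepsilon-\pi/4\le\theta\le\varepsilon\}$ has probability $c\varepsilon^2/4$, and the opposite cone has probability $c\varepsilon/2$. Letting $\varepsilon\to0$ shows that $\mathrm D_{\mathrm P}(\mathbf 0)=0$ and $\mathbf 0\notin\mathcal H_1$. The laws of $\boldsymbol X$ and $-\boldsymbol X$ are mutually absolutely continuous, so $\mathrm P(C_k)\to0$ implies $\mathrm P(-C_k)\to0$ for any Borel sets $C_k$. Hence $\mathbf 0\notin\mathcal H_2$. Nevertheless $\mathrm D_{\mathrm P_n}(\mathbf 0)\to0$ a.s. by Remark 3.4.

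At points of positive depth some restriction is necessary, as the "hourglass" example in [4, Section 5] shows.

We close with a comparison of the two proofs.

- Both use compactness and the projection theorem.
- The two-sided brackets, their $L_1$ estimates and the uniform law of large numbers are replaced by lower envelopes of the single function $f$. Only the signs of their means matter.
- The passage through logarithms and the lemma comparing infima [4, Lemma 5.7] disappear.
- The set $\mathcal H_2$ needs no argument of its own, since it is covered by (1).
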